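# Limits of Stabilizing Two-Layer Networks of Subexponential Weight on Uniform Binary Inputs

Claude

*Autonomous unpublished manuscript*

## Abstract

Defenses such as Fourier stabilization and adversarial training replace a network by another one of the same depth. We show that on uniform binary inputs this can lose a polynomial factor in robustness, and we determine the loss for an explicit family of classifiers. For every $1/4<\rho<1/2$ we construct a two-layer network on $n$ bits that is robust to $\Omega(n^\rho)$ bit flips. A three-layer network with $O(n)$ neurons reproduces its labels with robust accuracy $1-\varepsilon$ against $\Omega_\varepsilon(\sqrt n)$ flips, which is the best possible order. In contrast, every two-layer network with monotone activations, whose total weight is polynomial relative to its margin, has robust accuracy at most $1/2+o(1)$ against $n^\rho\operatorname{polylog} n$ flips. The width is unrestricted, and improving the exponent $\rho$ requires weight $2^{n^{\Omega(1)}}$. For the logistic loss of adversarial training, the same separation holds for every $0<\rho<1/2$. The accuracy bound extends to networks of any depth whose second hidden layer has $n^{c}$ sign neurons of weight at most $2^{n^c}$, for a small constant $c$.

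## 1. Introduction

Raviv et al. (2021) asked how to make a trained network with binary inputs more robust while keeping its predictions. They take the input to be uniform on $\{\pm1\}^n$ and derive new weights for a single neuron in closed form. They then apply these weights, by greedy heuristics, to the first layer of a two-layer network. Adversarial training (Madry et al., 2018) searches over all the weights, and it too keeps the depth. Both methods raise the same question. If the predictions of a two-layer network can be made robust, can they be made robust by a two-layer network?

Robustness is known to require more complex classifiers on some distributions. Nakkiran (2019) separates linear from nonlinear classifiers, and obtains an exponential gap by writing a hard function of the input into a fragile feature. Bubeck et al. (2019) and Degwekar et al. (2019) give cryptographic examples. Li et al. (2022) obtain exponential size bounds for non-explicit sets by counting. In these works the distribution is designed together with the labels. The laws of robustness (Bubeck & Sellke, 2021; Shmalo, 2026) concern the Lipschitz constant needed to interpolate noisy samples. Depth separations (Hajnal et al., 1993; Eldan & Shamir, 2016; Daniely, 2017; Safran, 2026) concern targets that shallow networks cannot approximate even without an adversary. None of these settles the question above, where the distribution is uniform and the target is itself a small two-layer network.

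We answer it negatively for networks of subexponential weight. The simplest example is

$$f(\mathbf x)=\operatorname{sign}\Big(\sum_{i}\langle \mathbf a_{i1},\mathbf b_{i1}\rangle\,\langle \mathbf a_{i2},\mathbf b_{i2}\rangle\Big),$$

where the vectors are disjoint pieces of $\mathbf x$ of length about $n^{1/3}$. A two-layer network with $O(n^{4/3})$ neurons computes $f$ exactly. The best robustness radius attainable on $f$ by two-layer networks of polynomial weight is $n^{1/3}$, up to logarithmic factors. With three layers it is $\Theta(\sqrt n)$. Products of more inner products give every exponent in $(1/4,1/2)$ for robust accuracy, and every exponent in $(0,1/2)$ for the adversarial training loss.

The third layer helps because it can cap each summand. A two-layer network that responds to a summand at its typical values must respond far more strongly at some extreme values, and an adversary can reach those. The difficulty is to show that this harms half of the inputs, since an averaging argument only finds a few inputs with very large errors. We resolve it by pairing the two classes through subcubes of dimension far below $n$. In these subcubes, concentration of measure turns robustness on a small fraction of the inputs into correctness on almost all of them.

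Several ingredients are borrowed. Bounding threshold networks through rectangles goes back to Hajnal et al. (1993), Goldmann et al. (1992) and Nisan (1993), and the norm we use is studied by Linial & Shraibman (2009). Section 4.1 is a dual-polynomial construction. Its use across many blocks is inspired by hardness amplification for polynomial approximation (Bun & Thaler, 2015; Bouland et al., 2017). The concentration step is a form of the blowing-up lemma (Ahlswede et al., 1976).

**Our contribution.** Section 2 gives the definitions and states the main theorem. Section 3 constructs the classifiers and proves the two positive statements. Section 4 proves the matching bound for two-layer networks, first for one block of the input and then for all of it. Section 5 extends the bound to ensembles and to deep networks with a narrow second hidden layer. Section 6 discusses limitations and open problems.

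## 2. Preliminaries

Throughout, $\mathbf x$ is uniform on $\{\pm1\}^n$ unless stated otherwise, $\operatorname{sign}(0)=1$, and $\operatorname{Ball}_k(\mathbf x)$ is the set of points of $\{\pm1\}^n$ within $k$ bit flips of $\mathbf x$. A *two-layer network* is a function

$$g(\mathbf x)=c_0+\sum_{j}c_j\,\phi_j(\mathbf x\mathbf w_j^\intercal-\theta_j),$$

where the sum is finite, all parameters are real, and each activation $\phi_j$ is monotone. This covers sign, sigmoid and ReLU neurons. Its *weight* is

$$|c_0|+\sum_j|c_j|\max_{\mathbf x\in\{\pm1\}^n}|\phi_j(\mathbf x\mathbf w_j^\intercal-\theta_j)|.$$

A bound on the weight does not restrict the width. For bounded activations it does not restrict the first-layer weights either. A *three-layer network* has one more hidden layer.

We use the following concentration inequality.

**Theorem 1** (McDiarmid, 1989). *Let $Y$ be a function of independent random variables, and suppose that changing the $i$'th variable changes $Y$ by at most $c_i$. For every $t\ge0$, each of $\Pr[Y\ge \mathbb EY+t]$ and $\Pr[Y\le \mathbb EY-t]$ is at most $\exp(-2t^2/\sum_ic_i^2)$.*

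### 2.1 Definition of robustness

Let $f:\{\pm1\}^n\to\{\pm1\}$ be the classifier whose predictions are to be kept, and let $\ell(t)=\ln(1+e^{-t})$. The *robust accuracy* and the *robust loss* of a real-valued function $g$ at radius $k$ are

$$\operatorname{Acc}_k(g)=\Pr_{\mathbf x}\big[f(\mathbf x)g(\mathbf y)\ge1\text{ for all }\mathbf y\in \operatorname{Ball}_k(\mathbf x)\big],$$

$$\operatorname{Loss}_k(g)=\mathbb E_{\mathbf x}\max_{\mathbf y\in\operatorname{Ball}_k(\mathbf x)}\ell\big(f(\mathbf x)g(\mathbf y)\big).$$

The margin $1$ only fixes the scale, so the weight of a network is measured relative to its margin. If $g$ is integer valued, then $\operatorname{Acc}_k(2g+1)$ is exactly the usual robust accuracy of $\operatorname{sign}(g)$. For balanced $f$, constant functions attain accuracy $1/2$ and loss $\ln 2$ at every radius.

> **The Stabilization Problem**
>
> **Input:** A classifier $f$ computed by a two-layer network, and a radius $k$.
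>
> **Variable:** A network $g$ of a prescribed depth and bounded weight.
>
> **Objective:** Maximize $\operatorname{Acc}_k(g)$, or minimize $\operatorname{Loss}_k(g)$.

**Theorem 2** (Main theorem). *Fix $0<\rho<1/2$. There are constants $C,c_0>0$ and, for infinitely many $n$, an explicit $f:\{\pm1\}^n\to\{\pm1\}$ that is the sign of a two-layer network with $O(n^{2-2\rho})$ sign neurons, such that the following hold.*

*A. For every $\varepsilon>0$ there is $c>0$ such that, for large $n$, a two-layer network of weight $O(n)$ has $\operatorname{Acc}_k\ge1-\varepsilon$ and $\operatorname{Loss}_k\le\varepsilon$ at $k=cn^\rho$.*

*B. For every $\varepsilon>0$ there is $c>0$ such that, for large $n$, a three-layer network with $O(n)$ sign neurons and polynomially bounded parameters has $\operatorname{Acc}_k\ge1-\varepsilon$ and $\operatorname{Loss}_k\le\varepsilon$ at $k=c\sqrt n$.*

*C. Let $1\le W\le 2^{n^{c_0}}$ and $k\ge Cn^\rho\ln^C(nW)$. Every two-layer network $g$ of weight at most $W$ satisfies*

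$$\operatorname{Loss}_k(g)\ge\ln2-o(1),\qquad\text{and, if }\rho>1/4,\qquad \operatorname{Acc}_k(g)\le\tfrac12+o(1).$$

*The $o(1)$ terms do not depend on $g$.*

The radius in part B has the best possible order. By concentration of measure, two sets of constant measure are within $O(\sqrt n)$ flips of each other (see Diochnos et al., 2018). Part C uses only bit flips, so it also applies to the stronger adversary that makes real perturbations of $\ell_1$-norm $2k$.

### 2.2 Fourier analysis of measures

We follow O'Donnell (2014), and write $\chi_S(\mathbf z)=\prod_{i\in S}z_i$ and $\hat F(S)=\mathbb E[F\chi_S]$. For a signed measure $\lambda$ on a cube, let

$$\lambda(F)=\sum_{\mathbf z}\lambda(\mathbf z)F(\mathbf z),\qquad \|\lambda\|_1=\sum_{\mathbf z}|\lambda(\mathbf z)|,\qquad \operatorname{bias}(\lambda)=\max_S|\lambda(\chi_S)|.$$

Split the input into halves $\mathbf x=(\mathbf a,\mathbf b)$, and let $\mathbf z=\mathbf a\circ\mathbf b$ be their entrywise product. The *lift* $\lambda^\sharp$ of a measure $\lambda$ on $\mathbf z$ is defined by

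$$\lambda^\sharp(g)=\sum_{\mathbf z}\lambda(\mathbf z)\,\mathbb E_{\mathbf a}\,g(\mathbf a,\mathbf a\circ\mathbf z).$$

The lift of the uniform distribution is uniform. The *rectangle norm* $\|g\|_\square$ is the infimum of $\sum_j|c_j|$ over all representations $g(\mathbf a,\mathbf b)=\sum_jc_jF_j(\mathbf a)G_j(\mathbf b)$ with $|F_j|,|G_j|\le1$. By definition $\max|g|\le\|g\|_\square$ and $\|gg'\|_\square\le\|g\|_\square\|g'\|_\square$, and fixing input bits does not increase the norm. The next two lemmas are standard, and are proved in Appendix A.

**Lemma 1.**

*A. A two-layer network of weight $W$ has $\|g\|_\square\le(n+3)W$.*

*B. For every $g$ and $\lambda$ we have $|\lambda^\sharp(g)|\le\|g\|_\square\operatorname{bias}(\lambda)$.*

For even $m$ and even $q\in[-m,m]$, let $\pi_q$ be the uniform distribution on $\{\mathbf z\in\{\pm1\}^m:\sum_iz_i=q\}$. The value $\pi_q(\chi_S)$ depends on $S$ only through $h=|S|$, and we denote it by $K_h(q)$.

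**Lemma 2.** *The function $K_h(q)$ is a polynomial in $q$ of degree at most $h$, and $K_{m-h}(q)=(-1)^{(m-q)/2}K_h(q)$. If $|q|\le m/2$ and $h\le m/2$, then $|K_h(q)|\le(m+1)e^{-h/4}$.*

## 3. Increasing Robustness by Adding a Layer

### 3.1 The classifier

Given $\rho$, let $d\ge2$ be the least integer for which $\beta=\frac{1-2\rho}{d-1}$ satisfies

$$\beta\le\rho,\qquad\text{and, if }\rho>1/4,\qquad \frac{1+\beta}4\le\rho. \tag{1}$$

For example, $\rho=1/3$ gives $d=2$ and $\beta=1/3$. For each even $m$, let $B=\lceil m^{1/\beta-1}\rceil$ and $n=2dmB$. Asymptotic notation refers to $m\to\infty$, and its constants may depend on $\rho$. We have

$$m=\Theta(n^\beta),\qquad R:=\sqrt B\,m^{1-d/2}=\Theta(n^\rho). \tag{2}$$

Divide each of $\mathbf a,\mathbf b$ into $B$ *blocks*, and each block into $d$ *cells* of length $m$. Let $q_{ij}=\langle\mathbf a_{ij},\mathbf b_{ij}\rangle$ be the inner product in cell $j$ of block $i$, and let $Q_{ij}=q_{ij}/\sqrt m$. Define

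$$p(\mathbf x)=\frac1{\sqrt B}\sum_{i=1}^B\prod_{j=1}^dQ_{ij},\qquad f=\operatorname{sign}(p).$$

The function $\sqrt{Bm^d}\,p$ is a sum of $Bm^d=O(n^{2-2\rho})$ monomials of degree $2d$. A monomial whose variables have sum $y$ equals

$$1+\sum_{l=1}^{2d}(-1)^l\operatorname{sign}(y+2d-2l+1).$$

Hence $p$ is a two-layer network with $O(n^{2-2\rho})$ sign neurons and weight $O(\sqrt{Bm^d})=O(n)$.

The summands $\prod_jQ_{ij}$ are independent, with mean $0$, variance $1$ and fourth moment at most $3^d$. By the Berry–Esseen theorem, $\Pr[f=1]=1/2+o(1)$ and

$$\Pr[|p|\le t]\le t+O(B^{-1/2})\quad\text{for all }t\ge0. \tag{3}$$

### 3.2 Capping the blocks

Both positive statements follow from one lemma.

**Lemma 3.** *For every $\varepsilon>0$ there is $\Lambda$ such that the following holds for large $n$. If a bit flip changes $\tilde p$ by at most $L$, and $\mathbb E|\tilde p-p|+Lk\le\varepsilon/(2\Lambda)$, then $\operatorname{Acc}_k(\Lambda\tilde p)\ge1-\varepsilon$ and $\operatorname{Loss}_k(\Lambda\tilde p)\le\varepsilon$.*

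*Proof.* Choose $\Lambda\ge4$ with $\Lambda^{-1/2}+e^{-\sqrt\Lambda}<\varepsilon/2$. By (3), we have $\Lambda|p|>\sqrt\Lambda\ge2$ except with probability $\Lambda^{-1/2}+o(1)$. So for large $n$, both $\Pr[\Lambda|p|\le2]$ and $\mathbb E\,\ell(\Lambda|p|)$ are at most $\varepsilon/2$.

Let $\xi=\Lambda(|\tilde p-p|+Lk)$, so that $\mathbb E\xi\le\varepsilon/2$. For every $\mathbf y\in\operatorname{Ball}_k(\mathbf x)$,

$$f(\mathbf x)\,\Lambda\tilde p(\mathbf y)\ge\Lambda|p(\mathbf x)|-\xi(\mathbf x).$$

The accuracy bound follows since $\Pr[\xi>1]\le\varepsilon/2$. The loss bound follows since $\ell$ is decreasing and $1$-Lipschitz. ∎

*Proof of Theorem 2.A.* A flip changes one $Q_{ij}$ by $2/\sqrt m$, and the other factors in its block are at most $\sqrt m$ in absolute value. It therefore changes $p$ by at most $2/R$. Apply Lemma 3 with $\tilde p=p$, and use (2). ∎

*Proof of Theorem 2.B.* For a constant $T\ge1$, let $\psi_T(t)=\max\{-T,\min\{T,t\}\}^d$. For $\mathbf Q\in\mathbb R^d$ define

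$$\Psi_T(\mathbf Q)=\frac1{2^dd!}\sum_{\mathbf e\in\{\pm1\}^d}e_1\cdots e_d\;\psi_T(\langle\mathbf e,\mathbf Q\rangle),\qquad p_T=\frac1{\sqrt B}\sum_{i=1}^B\Psi_T(\mathbf Q_i),$$

where $\mathbf Q_i=(Q_{i1},\dots,Q_{id})$.

If $\|\mathbf Q\|_1\le T$, then $\Psi_T(\mathbf Q)=\prod_jQ_j$ by the polarization identity. In general, both sides are at most $\|\mathbf Q\|_1^d$ in absolute value, and both are odd in $Q_1$. The errors in different blocks are thus independent with mean zero, and

$$\mathbb E(p_T-p)^2\le4\,\mathbb E\big[\|\mathbf Q_1\|_1^{2d}\,\mathbf 1\{\|\mathbf Q_1\|_1>T\}\big]\le\frac{4\,\mathbb E\|\mathbf Q_1\|_1^{2d+2}}{T^2}=O(T^{-2}),$$

by Khintchine's inequality. The function $\psi_T$ is $dT^{d-1}$-Lipschitz, so a flip changes $p_T$ by at most $2T^{d-1}/\sqrt{mB}=O(T^{d-1}/\sqrt n)$. Choosing first $T$ large and then $c$ small, Lemma 3 applies to $\tilde p=p_T$ and $k=c\sqrt n$.

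It remains to implement $p_T$. The first layer computes the entries of $\mathbf a\circ\mathbf b$ with $n$ neurons, using

$$ab=1+\operatorname{sign}(a+b-1)-\operatorname{sign}(a+b+1).$$

Each $\sum_je_jq_{ij}$ is then an integer-valued affine function of the first layer. As a function of this integer, $\psi_T(\langle\mathbf e,\mathbf Q_i\rangle)$ has $O(T\sqrt m)$ jumps, so it is an affine combination of that many sign neurons. The second layer has $O(TB\sqrt m)=o(n)$ neurons, and all parameters are polynomially bounded. ∎

## 4. Bounding the Robustness of Two-Layer Networks

We prove the bound for every function of small rectangle norm. Fix $\Gamma$ with $1\le\Gamma\le\exp(n^{\beta/5})$, and set

$$D=\lceil4\ln(2n^2\Gamma)\rceil,\qquad M=\sqrt m\,\ln n,\qquad \gamma=\frac{128D^2M}{m},\qquad u=\sqrt B\,\ln^dn. \tag{4}$$

Since $D=O(n^{\beta/5})$ and $m=\Theta(n^\beta)$, we have $\gamma\le1$ for large $n$, which we assume from now on.

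### 4.1 Hiding the sign of one block

We first show that a signed measure of small total variation has almost the same Fourier coefficients as $\pi_q-\pi_{-q}$.

**Lemma 4.** *For every even $q$ with $|q|\le M$, there is a signed measure $\sigma_q$ on $\{\pm1\}^m$ of total mass zero such that*

$$\|\sigma_q\|_1\le\gamma,\qquad \operatorname{bias}(\pi_q-\pi_{-q}-\sigma_q)\le4me^{-D/4}.$$

*Proof.* Since $\gamma\le1$, we have $m\ge128D^2$ and $M\le m/128$. Let $\Delta=4\lfloor m/(16D)\rfloor$, so that $m/(8D)\le\Delta\le m/(4D)$. Consider the nodes $q_i=q+i\Delta$ for $-D\le i\le D$. They lie in $[-m/2,m/2]$. They are all congruent to $q$ modulo $4$, and so is $-q$, because $q$ is even.

Write $-q=q+t\Delta$, where $|t|\le16DM/m=\gamma/(8D)$. The Lagrange coefficients for interpolating at $-q$ are $L_i=\prod_{j\ne i}\frac{t-j}{i-j}$, with $j$ ranging over $-D,\dots,D$. They sum to $1$, and for $i\ne0$,

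$$|L_i|=\frac{|t|}{|t-i|}\cdot\frac{\prod_{j=1}^D(j^2-t^2)}{(D+i)!\,(D-i)!}\le2|t|.$$

Define

$$\sigma_q=\sum_{i\ne0}L_i(\pi_q-\pi_{q_i}).$$

It has total mass zero, and $\|\sigma_q\|_1\le2\sum_{i\neq0}|L_i|\le8D|t|\le\gamma$. For $|S|=h$,

$$(\pi_q-\pi_{-q}-\sigma_q)(\chi_S)=\sum_{i=-D}^DL_iK_h(q_i)-K_h(-q). \tag{5}$$

We apply Lemma 2 in three ranges. If $h\le D$, the interpolation is exact and (5) vanishes. If $h\ge m-D$, it vanishes as well, since $K_h=\pm K_{m-h}$ with the same sign at $-q$ and at every node. Otherwise, $|K_h|\le(m+1)e^{-D/4}$ at all these points. The absolute values of the coefficients in (5) sum to at most $2+\gamma\le3$, so (5) is at most $3(m+1)e^{-D/4}\le4me^{-D/4}$ in absolute value. ∎

Let $\mathbf r=(r_1,\dots,r_d)$ be a vector of even integers in $[0,m]$, and let $s\in\{\pm1\}$. Define a distribution $\pi^s_{\mathbf r}$ on one block of $\mathbf z$ as follows. Choose $\mathbf e\in\{\pm1\}^d$ uniformly subject to $e_1\cdots e_d=s$, and draw the cells independently from $\pi_{e_1r_1},\dots,\pi_{e_dr_d}$. The product of the cell sums is then $s\,r_1\cdots r_d$.

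The next lemma hides $s$ from all characters by changing the block with probability at most $\gamma^d$.

**Lemma 5.** *If all $r_j\le M$, there are probability distributions $\tilde\pi^+_{\mathbf r}$ and $\tilde\pi^-_{\mathbf r}$ such that each $\tilde\pi^s_{\mathbf r}$ is within total variation distance $\gamma^d$ of $\pi^s_{\mathbf r}$, and*

$$\operatorname{bias}(\tilde\pi^+_{\mathbf r}-\tilde\pi^-_{\mathbf r})\le4dme^{-D/4}.$$

*Proof.* We have

$$\pi^+_{\mathbf r}-\pi^-_{\mathbf r}=2^{1-d}\bigotimes_{j=1}^d(\pi_{r_j}-\pi_{-r_j}).$$

Let $\tau=2^{1-d}\bigotimes_j\sigma_{r_j}$. Fourier coefficients multiply under tensor products, and every factor above has bias at most $2$. Replacing the factors one at a time, Lemma 4 gives

$$\operatorname{bias}(\pi^+_{\mathbf r}-\pi^-_{\mathbf r}-\tau)\le4dme^{-D/4}.$$

Write $\tau=\tau_+-\tau_-$ for the positive and negative parts of $\tau$. Since $\tau$ has total mass zero, the two parts have the same mass $\alpha\le\gamma^d$. Take

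$$\tilde\pi^+_{\mathbf r}=\frac{\pi^+_{\mathbf r}+\tau_-}{1+\alpha},\qquad\tilde\pi^-_{\mathbf r}=\frac{\pi^-_{\mathbf r}+\tau_+}{1+\alpha}.$$

Each is within distance $\alpha$ of the original, and their difference is $(\pi^+_{\mathbf r}-\pi^-_{\mathbf r}-\tau)/(1+\alpha)$. ∎

### 4.2 Pairing the two classes

A uniform input can be generated in three steps.

1. Draw magnitudes $\mathbf r=(r_{ij})$ with the distribution of $(|q_{ij}|)$.
2. Draw $\mathbf s\in\{\pm1\}^B$ uniformly and independently of $\mathbf r$.
3. Draw the blocks of $\mathbf x$ independently, block $i$ from the lift of $\pi^{s_i}_{\mathbf r_i}$.

The value of $p$ is determined after the second step. It equals

$$p(\mathbf r,\mathbf s)=\frac1{\sqrt B}\sum_is_iv_i,\qquad\text{where } v_i=m^{-d/2}\prod_jr_{ij}.$$

We show that the label can be reversed by changing about $\sqrt B$ of the signs, without changing the distribution.

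**Lemma 6.** *There is a random $\mathbf s'$, defined jointly with $(\mathbf r,\mathbf s)$, such that $(\mathbf r,\mathbf s')$ and $(\mathbf r,\mathbf s)$ are identically distributed, and the following hold with probability $1-o(1)$.*

1. *All $r_{ij}\le M$.*
2. *The set $U=\{i:s_i\ne s_i'\}$ has size at most $u$.*
3. *$p(\mathbf r,\mathbf s)\,p(\mathbf r,\mathbf s')<0$.*

*Proof.* Given $\mathbf r$, group the blocks by the value of $\lfloor v_i\ln n\rfloor$. In a group whose signs sum to $y$, flip a uniformly random set of $|y|$ entries among those with the majority sign. Do this independently in each group, and call the result $\mathbf s'$. The sum in each group is negated, so its distribution is unchanged. The distribution of $\mathbf s'$ is also invariant under permutations within groups, and the groups are independent. Hence $\mathbf s'$ is uniform given $\mathbf r$.

By Hoeffding's inequality, item 1 fails with probability at most $2n\exp(-\frac12\ln^2n)=o(1)$.

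When item 1 holds, there are at most $1+\ln^{d+1}n$ groups. A group of size $b$ contributes at most $\sqrt b$ to $|U|$ in expectation. By the Cauchy–Schwarz inequality,

$$\mathbb E\big[|U|\;\big|\;\mathbf r\big]\le\sqrt{B(1+\ln^{d+1}n)}=o(u),$$

since $d\ge2$. Markov's inequality gives item 2.

For item 3, let $\bar v_i=v_i-\lfloor v_i\ln n\rfloor/\ln n$, which lies in $[0,1/\ln n]$. The numbers $s_i+s_i'$ sum to zero in every group, so

$$p(\mathbf r,\mathbf s)+p(\mathbf r,\mathbf s')=\frac1{\sqrt B}\sum_is_i\bar v_i+\frac1{\sqrt B}\sum_is_i'\bar v_i.$$

Each of the two terms on the right has second moment at most $\ln^{-2}n$. So with probability $1-o(1)$, the left side is at most $\ln^{-1/2}n$ in absolute value. By (3), $|p(\mathbf r,\mathbf s)|>\ln^{-1/2}n$ with probability $1-o(1)$. Together these imply item 3. ∎

Because $U$ is small, a distribution that varies only on $U$ is concentrated at a scale far below $\sqrt n$.

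**Lemma 7.** *Let $\nu$ be a distribution on $\{\pm1\}^n$ in which at most $u$ blocks are drawn independently from lifts of distributions $\pi^{s_i}_{\mathbf r_i}$ with all $r_{ij}\le M$, and the other blocks are fixed. Let*

$$k_1=5dM\sqrt{uD}.$$

*If $\nu(A)\ge e^{-D}$, then a sample from $\nu$ is within $k_1$ flips of $A$ with probability at least $1-e^{-D}$.*

*Proof.* Generate each random block from independent variables: its $dm$ bits of $\mathbf a$, its sign pattern $\mathbf e$, and $dm$ uniform keys in $[0,1]$. In cell $j$, set $\mathbf z$ to $+1$ at the $(m+e_jr_{ij})/2$ positions with the smallest keys, breaking ties by index, and to $-1$ elsewhere. Then set $\mathbf b=\mathbf a\circ\mathbf z$.

Changing a bit of $\mathbf a$ or a key changes at most two bits of $\mathbf x$. Changing $\mathbf e$ changes at most $dM$ bits. So Theorem 1 applies to the distance $Y$ from $\mathbf x$ to $A$, with

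$$\sum_i c_i^2\le u(8dm+d^2M^2)\le V:=9d^2M^2u.$$

Since $\Pr[Y=0]\ge e^{-D}$, the lower tail gives $\mathbb EY\le\sqrt{VD/2}$. The upper tail then gives $\Pr[Y>\sqrt{2VD}]\le e^{-D}$, and $\sqrt{2VD}\le k_1$. ∎

### 4.3 The bound

**Theorem 3.** *There is a constant $C$, depending only on $\rho$, with the following property. Let $1\le\Gamma\le\exp(n^{\beta/5})$ and $k\ge Cn^\rho\ln^{4d}(n\Gamma)$. Every $g:\{\pm1\}^n\to\mathbb R$ with $\|g\|_\square\le\Gamma$ has $\operatorname{Loss}_k(g)\ge\ln2-o(1)$. If $\rho>1/4$, it also has $\operatorname{Acc}_k(g)\le1/2+o(1)$. The $o(1)$ terms do not depend on $g$ or $\Gamma$.*

*Proof.* Let $k_1$ be as in Lemma 7, and let $k_2=dm(2u\gamma^d+D)$. Both $D$ and $\ln n$ are $O(\ln(n\Gamma))$, so (4) gives

$$k_2=O\big((R+m)\ln^{4d}(n\Gamma)\big),\qquad k_1=O\big((mn)^{1/4}\ln^{4d}(n\Gamma)\big).$$

By (1) and (2), a suitable $C$ ensures that $k\ge k_2$, and that $k\ge k_1+k_2$ when $\rho>1/4$.

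*A pair of distributions with opposite labels.* Draw $(\mathbf r,\mathbf s,\mathbf s')$ as in Lemma 6. Draw the blocks $i\notin U$ independently from the lifts of $\pi^{s_i}_{\mathbf r_i}$, and fix them. Given these choices, let $\nu$ be the distribution that fills the blocks $i\in U$ independently from the lifts of $\pi^{s_i}_{\mathbf r_i}$. Define $\nu'$ in the same way from $\mathbf s'$. Averaged over the choices, each of $\nu$ and $\nu'$ is the uniform distribution on $\{\pm1\}^n$.

Call the choices *good* if the three items of Lemma 6 hold, and fix good choices. Then $f$ is constant on the support of $\nu$ and has the opposite value on the support of $\nu'$. Exchanging the two names if necessary, assume that $f=1$ on the support of $\nu$.

*The attack.* Obtain $\tilde\nu$ and $\tilde\nu'$ from $\nu$ and $\nu'$ by replacing $\pi^\pm_{\mathbf r_i}$ with $\tilde\pi^\pm_{\mathbf r_i}$ in every block of $U$. Replacing one block at a time, Lemma 5 shows that

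$$\operatorname{bias}\Big(\bigotimes_{i\in U}\tilde\pi^{s_i}_{\mathbf r_i}-\bigotimes_{i\in U}\tilde\pi^{s_i'}_{\mathbf r_i}\Big)\le4dmBe^{-D/4}=2ne^{-D/4}\le\frac1{n\Gamma}.$$

Applying Lemma 1.B to $g$, with the blocks outside $U$ fixed, we get

$$|\tilde\nu(g)-\tilde\nu'(g)|\le1/n. \tag{6}$$

Couple $\mathbf x\sim\nu$ with $\mathbf y\sim\tilde\nu$ so that they share $\mathbf a$, and so that the blocks in $U$ differ independently, each with probability at most $\gamma^d$. The number $X$ of differing blocks satisfies $\mathbb Ee^X\le\exp(2u\gamma^d)$, so $\Pr[X>2u\gamma^d+D]\le e^{-D}$. A differing block accounts for at most $dm$ flips. Hence

$$\Pr[\mathbf y\notin\operatorname{Ball}_{k_2}(\mathbf x)]\le e^{-D}. \tag{7}$$

The same holds for $\nu'$ and $\tilde\nu'$. We also note that $|g|\le\Gamma$, and that $(1+\Gamma)e^{-D}\le n^{-2}$ by (4).

*The loss.* Let $H(\mathbf x)=\max_{\mathbf y\in\operatorname{Ball}_k(\mathbf x)}\ell(f(\mathbf x)g(\mathbf y))$. Since $0\le\ell(\pm g)\le1+\Gamma$, inequality (7) and Jensen's inequality give

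$$\nu(H)\ge\ell(\tilde\nu(g))-n^{-2},\qquad\nu'(H)\ge\ell(-\tilde\nu'(g))-n^{-2}.$$

By convexity and (6),

$$\nu(H)+\nu'(H)\ge2\,\ell\Big(\frac{\tilde\nu(g)-\tilde\nu'(g)}2\Big)-2n^{-2}\ge2\ln2-O(1/n).$$

The choices are good with probability $1-o(1)$, and $H\ge0$. Averaging over the choices gives $2\operatorname{Loss}_k(g)\ge2\ln2-o(1)$.

*The accuracy.* Let $\rho>1/4$, and let $A$ be the set of inputs counted by $\operatorname{Acc}_k(g)$. Assume for contradiction that, for some good choices, both $\nu(A)$ and $\nu'(A)$ are at least $1/n$.

Apply Lemma 7 to $A_+=A\cap\operatorname{supp}\nu$, and combine it with (7). With probability at least $1-2e^{-D}$, a sample $\mathbf y\sim\tilde\nu$ is within $k_1+k_2\le k$ flips of a point of $A_+$. In that case $g(\mathbf y)\ge1$, and in any case $g(\mathbf y)\ge-\Gamma$. Therefore

$$\tilde\nu(g)\ge1-2(1+\Gamma)e^{-D}\ge\tfrac12.$$

In the same way $\tilde\nu'(g)\le-\frac12$, which contradicts (6).

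Thus $\nu(A)+\nu'(A)\le1+1/n$ for all good choices. Averaging over the choices gives $2\operatorname{Acc}_k(g)\le1+o(1)$. ∎

*Proof of Theorem 2.C.* Take $c_0=\beta/6$. By Lemma 1.A, Theorem 3 applies with $\Gamma=(n+3)W$ for large $n$, and $\ln(n\Gamma)=O(\ln(nW))$. ∎

**Corollary 1.** *Let $1/4<\rho<1/2$, and fix $\delta,\varepsilon>0$. A two-layer network with robust accuracy at least $1/2+\varepsilon$ on $f$ at radius $n^{\rho+\delta}$ has weight $2^{n^{\Omega(1)}}$.*

## 5. Deep Networks and Ensembles

A defense may combine several two-layer networks, for example by a majority vote or by letting one of them select among the others. We show that a small number of networks does not help, however their decisions are combined. The proof applies the rational approximation idea of Beigel et al. (1995) to the rectangle norm.

**Theorem 4.** *Let $1/4<\rho<1/2$ and $\delta>0$. There is $c>0$ such that the following holds. Let $g_1,\dots,g_N$, with $N\le n^c$, be two-layer networks of weight at most $2^{n^c}$ that satisfy $|g_j|\ge1$ on $\{\pm1\}^n$. For every $\Phi:\{\pm1\}^N\to\{\pm1\}$, the classifier $\Phi(\operatorname{sign}g_1,\dots,\operatorname{sign}g_N)$ has robust accuracy at most $1/2+o(1)$ on $f$ at radius $n^{\rho+\delta}$.*

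*Proof.* Let $V=(n+3)2^{n^c}$, so that $|g_j|\le\|g_j\|_\square\le V$. Let $J=\lceil\log_2V\rceil$ and

$$Z(t)=\prod_{i=0}^J(t+2^i)^2.$$

For $1\le t\le V$ we have $Z(t)\ge1$ and $0\le Z(-t)\le Z(t)/9$. Indeed, $|t-2^i|\le t+2^i$ for every $i$, and the ratio of the two is at most $1/3$ when $2^i\le t\le2^{i+1}$. Define

$$g=2\sum_{\mathbf e\in\{\pm1\}^N}\Phi(\mathbf e)\prod_{j=1}^NZ(e_jg_j)^N.$$

At any input, the product indexed by $\mathbf e=(\operatorname{sign}g_j)_j$ is at least $1$. The other products sum to at most $(1+9^{-N})^N-1<1/2$ times that one. Hence $|g|\ge1$ and $\operatorname{sign}g=\Phi(\operatorname{sign}g_1,\dots,\operatorname{sign}g_N)$ everywhere.

By submultiplicativity,

$$\|g\|_\square\le\Gamma:=2^{N+1}(3V)^{2(J+1)N^2},$$

and $\ln\Gamma=O(n^{4c})$. Theorem 3 applies at radius $n^{\rho+\delta}$ once $4c<\beta/5$ and $16dc<\delta$. ∎

In a deep network whose second hidden layer consists of sign neurons, the pre-activations of that layer are two-layer networks, and all later layers form the function $\Phi$. Under the weight and margin conditions of Theorem 4, that layer must therefore have polynomial width in order to improve on the exponent $\rho$, whatever the depth. By Section 3.2, width $O(n^{1-\beta/2})$ suffices to reach the exponent $1/2$.

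## 6. Discussion

For the classifiers constructed here, no choice of neurons to stabilize and no retraining within two layers improves the robustness radius by more than a polylogarithmic factor, as long as the weight stays polynomial. One added layer makes the radius optimal. This is a statement about an explicit family, and it does not say that typical trained networks behave in this way.

Two restrictions remain. First, for $\rho\le1/4$ we bound the robust loss but not the robust accuracy. The threshold comes from Lemma 7: the paired distributions vary on at least about $\sqrt n$ bits, so they fluctuate by about $n^{1/4}$. We do not know whether the accuracy bound holds below this threshold. Second, the weight must be subexponential relative to the margin. Replacing this condition by a polynomial bound on the width would give a superpolynomial lower bound for depth-two threshold circuits computing the classifier of Theorem 2.B. To our knowledge, no such bound is known for any function computable in polynomial time (see Kane & Williams, 2016).

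It is also open how much depth can achieve in general. Suppose that some classifier has robust accuracy $1-\varepsilon$ on a function $f$ at radius $\Omega(\sqrt n)$. Does a network of polynomial size do nearly as well, and can it be found efficiently? For Gaussian inputs and Euclidean perturbations, Lange et al. (2026) obtain robust classifiers by rounding smoothed low-degree polynomials. Theorem 3 shows that against bit flips, a general method must output a score of very large rectangle norm.

## Appendix A. Omitted Proofs

*Proof of Lemma 1.* For part A, first consider the indicator of an open halfspace. It has the form $\mathbf 1\{X(\mathbf a)>Y(\mathbf b)\}$. Replacing the values of $X$ and $Y$ by their ranks in the union of the two ranges, we may assume that they are integers with $n/2+1$ binary digits.

The indicator is the sum, over digit positions $l$, of the indicator of the following event: the prefixes $X_{<l}$ and $Y_{<l}$ agree, $X_l=1$, and $Y_l=0$. If $\omega$ assigns independent uniform signs to prefixes, this last indicator equals

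$$\mathbb E_\omega\big[\,\omega(X_{<l})\mathbf 1\{X_l=1\}\cdot\omega(Y_{<l})\mathbf 1\{Y_l=0\}\,\big],$$

which has rectangle norm at most $1$. So a halfspace has norm at most $n/2+1$.

Now let $t_0<t_1<\cdots$ be the values taken on the cube by the pre-activation $t$ of a neuron, and let $\mu=\max_i|\phi(t_i)|$. Then

$$\phi(t)=\phi(t_0)+\sum_i\big(\phi(t_{i+1})-\phi(t_i)\big)\mathbf 1\{t>t_i\}.$$

Since $\phi$ is monotone, the absolute values of the increments sum to at most $2\mu$. The neuron thus has norm at most $\mu+2\mu(n/2+1)=(n+3)\mu$. Summing over the neurons proves part A.

For part B, it suffices to consider $g=F(\mathbf a)G(\mathbf b)$ with $|F|,|G|\le1$. We have

$$\mathbb E_{\mathbf a}F(\mathbf a)G(\mathbf a\circ\mathbf z)=\sum_S\hat F(S)\hat G(S)\chi_S(\mathbf z).$$

By the Cauchy–Schwarz inequality and Parseval's identity,

$$|\lambda^\sharp(g)|\le\operatorname{bias}(\lambda)\sum_S|\hat F(S)\hat G(S)|\le\operatorname{bias}(\lambda).\qquad∎$$

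*Proof of Lemma 2.* Fix $\mathbf z$ with sum $q$. By symmetry, $K_h(q)$ is the average of $\chi_S(\mathbf z)$ over the sets $S$ of size $h$. That is,

$$K_h(q)=\binom mh^{-1}\sum_{i=0}^h(-1)^i\binom{(m-q)/2}{i}\binom{(m+q)/2}{h-i},$$

which is a polynomial in $q$ of degree at most $h$. The second claim follows from $\chi_{[m]\setminus S}=\chi_{[m]}\chi_S$ and $\chi_{[m]}(\mathbf z)=(-1)^{(m-q)/2}$.

If $|q|\le m/2$, we can fix $\lceil m/4\rceil$ disjoint pairs of positions on which $\mathbf z$ has opposite signs. Say that $S$ *splits* a pair if it contains exactly one of its elements. Exchanging the two elements of the first split pair is an involution that preserves $|S|$ and negates $\chi_S(\mathbf z)$. So $|K_h(q)|$ is at most the probability that a uniform set of size $h$ splits no pair.

Suppose instead that each position joins $S$ independently with probability $\theta=h/m\le1/2$. Then no pair is split with probability at most

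$$(1-2\theta(1-\theta))^{m/4}\le e^{-h/4}.$$

The event $|S|=h$ has probability at least $1/(m+1)$, since $h$ is a mode of $|S|$. Conditioning on this event gives the claim. ∎
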